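# Similarity Caching Beyond 1 − 1/e with a Bounded Number of Fetches

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server can answer a $k$-nearest-neighbor query with nearby objects that it stores, trading accuracy for retrieval cost. The AÇAI policy of Si Salem, Neglia, and Carra obtains a fraction $1-1/e$ of the best static gain under arbitrary requests, with regret and update bounds that are polynomial in the horizon. We present CAJU, a polynomial-time policy that improves this guarantee in two ways. (i) If the best static cache saves $\gamma$ retrieval costs per request, CAJU asymptotically saves $\varphi(\gamma)\ge\max\{(1-1/e)\gamma,\ \gamma-\sqrt{\gamma/2\pi}\}$, for an explicit curve $\varphi$. This curve is optimal for every $k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. (ii) When the horizon is known, the expected total number of fetches is bounded independently of it. For a cache of size $h$ and a catalog of size $N$, any fixed tolerance on the curve is met with $O(h\log^2(2N/h))$ fetches, which is order-optimal for large catalogs.

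## I. Introduction

Image retrieval, recommendation, and augmented reality services repeatedly look for the $k$ catalog objects closest to a query. When the objects are large and the catalog is remote, an edge server can reduce delay by keeping some of them. It may also return a local object in place of a slightly better remote one. Requests are hard to predict, so the server has to learn online what to keep.

Si Salem, Neglia, and Carra [1] formalized this problem and proved that their policy, AÇAI, has sublinear $(1-1/e)$-regret. Their theorem leaves two questions open. First, it concedes about 37% of the optimal gain for every $k$, although their experiments show much smaller losses. How much must an efficient policy lose? Second, learning generates traffic, because every object that enters the cache must be downloaded. How many downloads are needed?

We address both questions in the model of [1], with no further assumption on the requests. Our contributions are the following:

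- We design CAJU (CAching with Just a few Updates), which replaces the factor $1-1/e$ by a curve $\varphi$. The resulting factor is never smaller than $1-1/e$. It is strictly larger once the best static cache saves more than one retrieval cost per request, and it tends to $1$ as this saving grows.
- We bound CAJU's expected total number of fetches independently of the horizon $T$ when $T$ is known, as it is in [1]. When $T$ is unknown, the bound is logarithmic in $T$. In both cases the regret is bounded and the capacity is never exceeded.
- We prove that no efficient policy beats $\varphi$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also prove that, for fixed tolerance and large catalogs, both fetch bounds are order-optimal among all policies.

Sec. II describes the model and Sec. III reviews related techniques. Sec. IV presents CAJU and Sec. V the lower bounds. Table I collects the notation, and the Supplementary material contains the complete proofs.

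## II. Similarity Caches

A server holds a catalog $\mathcal N=\{1,\dots,N\}$, and a cache holds $h$ of these objects, with $1\le h<N$. Let $\mathcal X$ be the family of $h$-subsets of $\mathcal N$. A request $r$ is answered with $k$ distinct objects. Using object $o$ incurs a dissimilarity cost $c_d(r,o)\ge0$, plus a retrieval cost $c_f>0$ if $o$ is not cached. In state $S$, the service cost and the *caching gain* are

$$C(r,S)\triangleq\min_{\mathcal A\subseteq\mathcal N,\,|\mathcal A|=k}\ \sum_{o\in\mathcal A}\big(c_d(r,o)+c_f\mathbb 1_{\{o\notin S\}}\big),\qquad G(r,S)\triangleq C(r,\emptyset)-C(r,S).$$

Thus $0\le G\le kc_f$. A policy selects $S_t\in\mathcal X$ before seeing $r_t$. The request sequence is arbitrary but does not depend on the policy's random choices. The number of *fetches* is

$$U_T\triangleq\sum_{t=1}^T|S_t\setminus S_{t-1}|,\qquad S_0=\emptyset .$$

For $\psi\in(0,1]$, the $\psi$-regret is the supremum, over request sequences, of $\psi\max_{S\in\mathcal X}\sum_tG(r_t,S)-\mathbb E\sum_tG(r_t,S_t)$.

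**Caching policies.** AÇAI runs mirror ascent on a concave relaxation of $G$ and rounds its state every $M$ requests. Its main guarantee [1, Theorem IV.3], for $M\le T$ and a learning rate tuned to $T$, is a $(1-1/e)$-regret of

$$O\Big((c_d^k+c_f)\,h\sqrt{MT\log(N/h)}\Big),\tag{1}$$

where $c_d^k$ bounds the dissimilarity of the $k$-th nearest object. The accompanying fetch bound is $O(hT/M)$, so balancing the two gives order $T^{2/3}$. A second rounding scheme in [1] makes both of order $\sqrt T$, but respects the capacity only in expectation.

Si Salem et al. [2] extended this approach to weighted threshold potentials, again with $\sqrt T$ regret. Their factor improves when each threshold term involves few objects, but tends to $1-1/e$ in general. Algorithms for online submodular maximization [3], [4] also apply. Here the bound of Harvey, Liaw, and Soma [4] reads $O(kc_f\sqrt{hT\log(N/h)})$. Their factor exceeds $1-1/e$ only when the curvature is below one, which caching gains need not satisfy.

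## III. Other Relevant Background

**Multi-coverage.** In offline multi-coverage, each element counts up to $b$ times. The optimal approximation factor is $1-b^be^{-b}/b!$, by Barman, Fawzi, Ghoshal, and Gürpınar [5] and Barman, Fawzi, and Fermé [6]. These are the values of $\varphi(b)/b$ at the integers, and our comparison with binomial variables follows their use of the convex order.

Those results do not directly improve (1). A single $k$NN request mixes the thresholds $1,\dots,k$, and threshold $1$ forces the factor $1-1/e$. We show that all the nonlinear terms of a request together have weight $c_f$, which lets us bound the loss by a concave function of the gain. Optimizing a concave estimate of the rounded value is an idea from convex rounding [7]. Our hardness proof adapts the reductions of [6], [8], [9].

**Learning with few switches.** Lazy learning algorithms achieve order $\sqrt T$ for both regret and switches, for experts [10], [11] and for exact caching [12]. For undiscounted regret with experts, a bounded number of switches forces linear regret [13]. We avoid this obstacle because a cache of finite size beats the limiting curve by a relative margin of order $1/h$. The same margin appears in the classic greedy factor $1-(1-1/h)^h$ [14]. We spend it on a learning rate that eventually decays like the inverse of the accumulated gain. Rates driven by observed performance go back to [15].

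**Sampling sets of fixed size.** Exponential weights over $h$-subsets can be computed with elementary symmetric polynomials [16]. The resulting distribution is conditional Poisson sampling [17], whose real-rootedness properties are known [18]. Our eviction rule uses the monotone coupling of sequential samplers, as in Anari, Haqi, and Ma [19]. We include short proofs of the sampling facts that we need.

## IV. CAJU Design

**Table I: Notation summary**

| Symbol | Meaning |
|---|---|
| $N,\ h,\ k$ | Catalog size, cache size, answer size |
| $G,\ F$ | Caching gain, auxiliary function |
| $\varphi,\ \varepsilon$ | Target curve, tolerance in $[0,1/8]$ |
| $L,\ \delta$ | $L\triangleq h\ln(eN/h)$ and $\delta\triangleq\varepsilon+1/(9h)$ |
| $M$ | Number of requests in a freezing period |
| $T_0$ | Known lower bound on $T$ ($T_0=1$ is always valid) |
| $U_T$ | Total number of fetches |

Except in Sec. IV-E, we measure costs in units of $c_f$, so that $c_f=1$. For a vector $\mathbf y$, we write $y(I)=\sum_{o\in I}y_o$.

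### A. Service Gain and Auxiliary Function

Fix a request $r$. Let $d_o=c_d(r,o)$, and let $d$ be the $k$-th smallest of these values. Define

$$I(\tau)\triangleq\{o:d_o\le\tau<d_o+1\},\qquad b(\tau)\triangleq\big(k-|\{o:d_o+1\le\tau\}|\big)_+,$$

and $a_o\triangleq\min\{1,(d-d_o)_+\}$. Lemma 1 in the Supplementary material shows that

$$G(r,S)=a(S)+\int_d^{d+1}\min\{b(\tau),|S\cap I(\tau)|\}\,d\tau.\tag{2}$$

The integration interval has length one for every $k$. For $\mathbf y\ge0$ with $y(\mathcal N)\le h$, we define the auxiliary function

$$F(r,\mathbf y)\triangleq\mathbf a\cdot\mathbf y+\int_d^{d+1}f_{b(\tau)}\big(y(I(\tau))\big)\,d\tau,\qquad f_b(s)\triangleq\mathbb E\min\{b,\mathrm{Bin}(h,s/h)\}.\tag{3}$$

### B. Cache Updates

Let $e_m$ denote the elementary symmetric polynomial of degree $m$, with $e_0=1$ and $e_{-1}=0$. Positive weights $\mathbf w$ define a distribution on $\mathcal X$:

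$$\mu_{\mathbf w}(S)\triangleq\frac{\prod_{o\in S}w_o}{Z(\mathbf w)},\qquad Z(\mathbf w)\triangleq e_h(\mathbf w).$$

CAJU keeps its state distributed according to $\mu_{\mathbf w}$ and learns $\mathbf w$ from the gradients of $F$.

> **Algorithm 1: CAJU.** Input: $\varepsilon$, $M$, $T_0$.
>
> Set $\boldsymbol\Theta_0=\mathbf 0$, $V_0=0$, and $V_*=khT_0/(2NM)$. For each period $j=1,2,\dots$:
>
> 1. Let $s_j$ be the least power of two with $s_j^2L\ge L+\max\{V_*,V_{j-1}\}$.
> 2. Set $\eta_j=1/(s_j+\delta s_j^2/8)$ and $w_{j,o}=\exp(\eta_j\Theta_{j-1,o})$.
> 3. If $j=1$ or $s_j\ne s_{j-1}$, draw a new state from $\mu_{\mathbf w_j}$. Otherwise, update the state by LazySwap from $\mathbf w_{j-1}$ to $\mathbf w_j$.
> 4. Serve the next $M$ requests, and let $F_j=\frac1M\sum_tF(r_t,\cdot)$, where the sum is over these requests.
> 5. Let $\mathbf y_j$ be the vector of inclusion probabilities of $\mu_{\mathbf w_j}$. Set $\mathbf g_j=\nabla F_j(\mathbf y_j)$ and $v_j=\mathbf g_j\cdot\mathbf y_j$.
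> 6. Set $\boldsymbol\Theta_j=\boldsymbol\Theta_{j-1}+\mathbf g_j$ and $V_j=V_{j-1}+v_j$.

### C. Rounding the Auxiliary State

Given positive weights $u_1,\dots,u_n$, the following *scan* draws a set of prescribed size with probability proportional to the product of its weights. Visit $i=1,\dots,n$. If $m$ objects remain to be selected, select $i$ with its conditional probability

$$q_i(m)\triangleq\frac{u_i\,e_{m-1}(u_{i+1},\dots,u_n)}{e_m(u_i,\dots,u_n)},\qquad 0\le m\le n-i+1.\tag{4}$$

A new draw may replace the whole cache, so CAJU uses it only when the learning rate changes. At other times, it raises the weights one by one and replaces at most one object for each.

> **Algorithm 2: LazySwap.** Input: a state $S$ and weights $\mathbf w\le\mathbf w'$.
>
> Set $\mathbf u=\mathbf w$. For $o=1,\dots,N$:
>
> 1. Let $\mathbf u'$ be $\mathbf u$ with coordinate $o$ raised to $w'_o$.
> 2. If $o\notin S$, then with probability $1-Z(\mathbf u)/Z(\mathbf u')$ evict one object as described below and insert $o$.
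> 3. Set $\mathbf u=\mathbf u'$.
>
> *Eviction.* Compute (4) for the list $\mathcal N\setminus\{o\}$. Visit the objects $i_1<\dots<i_h$ of $S$. At $i_l$, with $m=h-l+1$, evict $i_l$ and stop with probability $1-q_{i_l}(m-1)/q_{i_l}(m)$.

Since $q_i(0)=0$, the eviction always removes exactly one object.

**Theorem IV.1.** *Let $S\sim\mu_{\mathbf w}$ have inclusion probabilities $\mathbf y$. The output $S'$ of LazySwap has law $\mu_{\mathbf w'}$, and*

$$\mathbb E|S'\setminus S|\le\ln\frac{Z(\mathbf w')}{Z(\mathbf w)}\le\sum_oy_o\Big(\frac{w'_o}{w_o}-1\Big).$$

The proof is in Supplementary material, Sec. III.

### D. Time Complexity

As in the analysis of [1], we use exact dissimilarities and count operations on real numbers. The integrand in (3) has $O(N)$ constant pieces. Sorting and prefix sums therefore give $\nabla F$ in $O(N(h+\log N))$ operations per request.

Tables of $e_0,\dots,e_h$ over all prefixes and suffixes of the old and new weights take $O(Nh)$ operations per period. They give $\mathbf y_j$, a new draw, and all the ratios $Z(\mathbf u)/Z(\mathbf u')$. Each eviction takes $O(Nh)$ further operations.

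### E. Theoretical Guarantees

Set $\lambda(0)=0$ and $\lambda(n)=n^{n+1}e^{-n}/n!$ for integers $n\ge1$. Extend $\lambda$ by linear interpolation, and define

$$\varphi(z)\triangleq z-\lambda(z),\qquad\varphi_\varepsilon(z)\triangleq\varphi(z)-\varepsilon z.$$

At the integers, $\varphi(n)=\mathbb E\min\{n,\mathrm{Poi}(n)\}$. By Lemma 3, $\varphi$ is convex and

$$\varphi(z)\ge\max\Big\{\Big(1-\frac1e\Big)z,\ z-\sqrt{\frac z{2\pi}}\Big\}.\tag{5}$$

It equals $(1-1/e)z$ on $[0,1]$ and is strictly larger for $z>1$.

| $z$ | 1 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\varphi(z)/z$ | 0.632 | 0.729 | 0.776 | 0.825 | 0.875 | 0.960 |

We measure regret against this curve, request by request:

$$\varphi_\varepsilon\text{-}\mathrm{Regret}_T\triangleq\sup_{r_1,\dots,r_T}\Big\{\max_{S\in\mathcal X}\sum_{t=1}^Tc_f\,\varphi_\varepsilon\Big(\frac{G(r_t,S)}{c_f}\Big)-\mathbb E\sum_{t=1}^TG(r_t,S_t)\Big\}.$$

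By (5), a bound on the $\varphi_0$-regret is also a bound on the $(1-1/e)$-regret.

**Theorem IV.2.** *Let $\varepsilon\in[0,1/8]$, let $M,T_0\ge1$ be integers, and set $L=h\ln(eN/h)$ and $\delta=\varepsilon+1/(9h)$. CAJU always stores exactly $h$ objects, and for every $T\ge T_0$,*

$$\varphi_\varepsilon\text{-}\mathrm{Regret}_T\le c_f\min\Big\{7\sqrt{kLMT},\ \frac{9LM}{\delta}\Big\}.\tag{6}$$

*Moreover, on every request sequence,*

$$\mathbb E[U_T]\le\frac{17L}{\delta}\ln\frac{6NT}{hT_0}.\tag{7}$$

*Proof (sketch).* The expected gain of a sampled state is at least $F(r,\mathbf y)$. At every integral state, $F\ge\varphi_\varepsilon(G)+\delta G$, in units of $c_f$. The small learning rate consumes only half of the margin $\delta G$, and the other half absorbs the usual square-root regret. The expected number of swaps in period $j$ is at most $2\eta_jv_j$, and these terms sum to a logarithm. The full proof is in Supplementary material, Sec. IV. ∎

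For $k\le h\le N/2$, the first term in (6) is smaller than (1) by a factor of order $(1+c_d^k/c_f)\sqrt{h/k}$. This holds already at $\varepsilon=0$, where the benchmark is at least as strong as that of [1]. For $M=1$, it also improves the bound from [4] by a factor of order $\sqrt k$.

**Corollary IV.2.1** (known horizon). *Let $\gamma\triangleq\max_{S\in\mathcal X}\sum_tG(r_t,S)/(c_fT)$. With $M=1$ and $T_0=T$, CAJU satisfies*

$$\frac1{c_fT}\,\mathbb E\sum_{t=1}^TG(r_t,S_t)\ge\varphi(\gamma)-\varepsilon\gamma-\frac{9L}{\delta T},\qquad\mathbb E[U_T]\le\frac{17h}{\delta}\ln^2\frac{6N}h.$$

*Proof.* Apply Jensen's inequality to the convex function $\varphi_\varepsilon$ in (6), and use $L\le h\ln(6N/h)$ in (7). ∎

In particular, $\varepsilon=0$ attains the exact curve with at most $153h^2\ln^2(6N/h)$ expected fetches, however long the trace is. The normalized average gain of [1], which is the total gain divided by $kc_fT$, then falls short of the static optimum by at most $1/\sqrt{2\pi k}+o(1)$. The guarantee (1) permits a shortfall of $1/e$.

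## V. Lower Bounds

We first show that the curve cannot be raised. An instance lists $h$ and the dissimilarities of all possible requests. We denote its size by $\nu$.

**Theorem V.1.** *Fix $k\ge1$, a rational $\gamma\in(0,k]$, and $\xi,\beta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized policy running in time polynomial in $\nu$ and $T$ has expected total gain at least*

$$(\varphi(\gamma)+\xi)\,T-\mathrm{poly}(\nu)\,T^{1-\beta}$$

*on every sequence whose best static gain is at least $\gamma T$. This holds even for squared Euclidean dissimilarities.*

The second bound places no restriction on computation.

**Theorem V.2.** *Let $n\triangleq\lfloor\log_2(N/(hk))\rfloor\ge16$. There is a catalog with squared Euclidean dissimilarities for which the following holds. Suppose that a policy has $\frac12$-regret at most $R\ge0$ at every horizon in $[T_0,T]$, and that $T\ge Q\triangleq4R+4khT_0/N+nh$. Then, on some request sequence,*

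$$\mathbb E[U_T]\ge h\Big(\frac n{16}-1\Big)\Big\lfloor\log_2\frac TQ\Big\rfloor.$$

The proofs are in Supplementary material, Secs. V and VI.

Since $\varphi_\varepsilon(z)\ge z/2$, Theorem V.2 applies to every policy with $\varphi_\varepsilon$-regret at most $R$. Suppose that $N/h$ is large and at least $k^2$, so that $n=\Theta(\log(N/h))$, and let $T\to\infty$.

- If $T_0=T$, any regret $R=o(T)$ requires $\Omega(h\log^2(N/h))$ fetches.
- If $T_0=1$, any regret $R=O(T^{1-\beta})$ requires $\Omega(h\log(N/h)\log T)$ fetches.

Both bounds match (7) for every fixed $\varepsilon>0$.

## VI. Conclusion

The factor $1-1/e$ describes the limit of efficient similarity caching only when the best cache saves at most one retrieval cost per request, as it always does for $k=1$. In general the limit is the curve $\varphi$. CAJU reaches it under a hard capacity constraint and, for a known horizon, with a bounded expected number of fetches.

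At $\varepsilon=0$, our upper and lower bounds on fetches differ by a factor of order $h$, and we leave this gap open. Our results are theoretical. Implementing the updates through approximate indexes and evaluating them on traces are natural next steps.

---

# Supplementary Material

Throughout, $c_f=1$.

## I. Equivalent Expression of the Gain Function

**Lemma 1.** *Eq. (2) holds, and $G(r,S)\le\min\{k,h\}$ for $S\in\mathcal X$. If $S$ is uniform in $\mathcal X$, then $\mathbb E\,G(r,S)\ge kh/N$.*

*Proof.* The sum of the $k$ smallest of the nonnegative numbers $c_1,\dots,c_N$ equals

$$\int_0^\infty\big(k-|\{o:c_o\le\tau\}|\big)_+\,d\tau.$$

For $c_o=d_o+\mathbb 1_{\{o\notin S\}}$, the count in the integrand is $|\{o:d_o+1\le\tau\}|+|S\cap I(\tau)|$. Subtracting $C(r,S)$ from $C(r,\emptyset)$ gives

$$G(r,S)=\int_0^\infty\min\{b(\tau),|S\cap I(\tau)|\}\,d\tau.\tag{8}$$

For $\tau\ge d+1$, we have $b(\tau)=0$. For $\tau<d$, fewer than $k$ objects satisfy $d_o\le\tau$, so $|I(\tau)|<b(\tau)$ and the integrand is $|S\cap I(\tau)|$. Its integral over $[0,d)$ is $a(S)$. This proves (2).

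Each object belongs to $I(\tau)$ on an interval of length one, so (8) gives $G\le h$. Caching lowers the cost of any answer by at most $k$, so $G\le k$.

Finally, fix a set $\mathcal A$ of $k$ nearest objects. Answering with $\mathcal A$ shows that $G(r,S)\ge|S\cap\mathcal A|$, whose mean is $kh/N$. ∎

## II. Bounds on the Auxiliary Function

**Lemma 2.** *The function $F(r,\cdot)$ is concave, $\nabla F(r,\mathbf y)\in[0,1]^N$, and $\mathbf y\cdot\nabla F(r,\mathbf y)\le F(r,\mathbf y)$.*

*Proof.* Differentiation gives $f_b'(s)=\mathbb P(\mathrm{Bin}(h-1,s/h)\le b-1)$. This lies in $[0,1]$ and is nonincreasing in $s$. Hence $F$ is concave, and

$$0\le\frac{\partial F}{\partial y_o}\le a_o+\int_d^{d+1}\mathbb 1_{\{o\in I(\tau)\}}\,d\tau\le\int_0^\infty\mathbb 1_{\{o\in I(\tau)\}}\,d\tau=1.$$

Concavity also gives $0=F(r,\mathbf 0)\le F(r,\mathbf y)-\mathbf y\cdot\nabla F(r,\mathbf y)$. ∎

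**Lemma 3.** *The function $\lambda$ is increasing and concave. For integers $n\ge1$, $\lambda(n+1)-\lambda(n)\ge\lambda(n)/(3n)$. For all $z\ge0$, $\lambda(z)\le\min\{z/e,\sqrt{z/2\pi}\}$, and $\lambda(z)<z/e$ for $z>1$.*

*Proof.* Put $u=1/n$. Since $\lambda(n+1)/\lambda(n)=(1+u)^{n+1}/e$,

$$\ln\frac{\lambda(n+1)}{\lambda(n)}=\sum_{i\ge1}\frac{(-1)^{i+1}u^i}{i(i+1)}=\frac u2-\frac{u^2}6+\frac{u^3}{12}-\cdots.$$

The series alternates with decreasing terms, so its sum is at least $u/2-u^2/6\ge u/3$. This proves monotonicity and the increment bound.

For $n\ge2$, the sum is at most $u/2-u^2/6+u^3/12\le u/2-u^2/8$. Also,

$$\ln\frac{\lambda(n-1)}{\lambda(n)}=1+\frac{\ln(1-u)}u\le-\frac u2-\frac{u^2}8.$$

Therefore

$$\lambda(n+1)+\lambda(n-1)\le2\lambda(n)e^{-u^2/8}\cosh(u/2)\le2\lambda(n),$$

where we used $\cosh x\le e^{x^2/2}$. For $n=1$, we have $\lambda(2)+\lambda(0)=4/e^2<2\lambda(1)$. Thus $\lambda$ is concave, its initial slope is $1/e$, and the slope drops strictly at $z=1$.

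Stirling's bound $n!\ge\sqrt{2\pi n}\,(n/e)^n$ gives $\lambda(n)\le\sqrt{n/2\pi}$. Concavity of the square root extends this to all $z$. ∎

**Proposition 1.** *For every $S\in\mathcal X$, with indicator vector $\mathbf 1_S$,*

$$\varphi(G(r,S))+\frac{G(r,S)}{9h}\le F(r,\mathbf 1_S)\le G(r,S).$$

*Proof.* Jensen's inequality gives $f_b(m)\le\min\{b,m\}$, which proves the upper bound.

For the lower bound, let $1\le n\le h$ be an integer, $p=n/h$, and $P_i=\mathbb P(\mathrm{Bin}(h,p)=i)$. The identity $(n-i)P_i=(h-i)pP_i-(h-i+1)pP_{i-1}$ telescopes to

$$n-f_n(n)=\sum_{i=0}^n(n-i)P_i=(h-n)pP_n=\frac{\lambda(n)\,\lambda(h-n)}{\lambda(h)}.$$

The last equality follows by expanding the binomial coefficient. By Lemma 3, all slopes of $\lambda$ on $[0,h]$ are at least $\lambda(h)/(3h)$. Hence $\lambda(h-n)\le\lambda(h)(1-n/(3h))$. Since $\lambda(n)\ge1/e>1/3$, we obtain

$$n-f_n(n)\le\tilde\lambda(n),\qquad\text{where }\ \tilde\lambda(z)\triangleq\lambda(z)-\frac z{9h}.$$

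This also holds for $n=0$. The function $\tilde\lambda$ is concave. It is nondecreasing on $[0,h]$, because $\lambda(h)/(3h)\ge1/(9h)$.

Now put $n(\tau)=\min\{b(\tau),|S\cap I(\tau)|\}$. Since $f_b(s)$ is nondecreasing in both $b$ and $s$, the integrand of $F(r,\mathbf 1_S)$ is at least $f_{n(\tau)}(n(\tau))$. By (2) and (3),

$$G(r,S)-F(r,\mathbf 1_S)\le\int_d^{d+1}\tilde\lambda(n(\tau))\,d\tau\le\tilde\lambda\Big(\int_d^{d+1}n(\tau)\,d\tau\Big)\le\tilde\lambda(G(r,S)).$$

The second step is Jensen's inequality on an interval of length one. The third uses $\int_d^{d+1}n(\tau)\,d\tau\le G(r,S)\le h$. ∎

**Proposition 2.** *If $S\sim\mu_{\mathbf w}$ has inclusion probabilities $\mathbf y$, then $\mathbb E\,G(r,S)\ge F(r,\mathbf y)$.*

*Proof.* Fix $I\subseteq\mathcal N$ and let $X=|S\cap I|$. Then $\mathbb E z^X=e_h(\boldsymbol\zeta)/Z(\mathbf w)$, where $\zeta_o=zw_o$ for $o\in I$ and $\zeta_o=w_o$ otherwise.

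Suppose that $z\in\mathbb C\setminus(-\infty,0]$. All the $\zeta_o$ then lie in one open half-plane $H$ whose boundary contains $0$. The roots of $x\mapsto\prod_o(x+\zeta_o)$ lie in $-H$. By the Gauss–Lucas theorem, so do the roots of its $(N-h)$-th derivative. The value of that derivative at $0$, namely $(N-h)!\,e_h(\boldsymbol\zeta)$, is therefore nonzero.

Thus $\mathbb Ez^X$ has only real nonpositive roots. It has degree at most $h$ and equals $1$ at $z=1$, so it factors as $\prod_{i=1}^h(1-p_i+p_iz)$ with $p_i\in[0,1]$. Hence $X$ is distributed as a sum of $h$ independent Bernoulli variables, with total mean $y(I)$.

Among such sums with a given mean, the binomial minimizes the expectation of every concave function [20, Theorem 3]. So $\mathbb E\min\{b,X\}\ge f_b(y(I))$. Substituting in (2) proves the claim. ∎

## III. Update Costs: Proof of Theorem IV.1

**Eviction.** Consider the list $\mathcal N\setminus\{o\}$, of length $n=N-1\ge h$. Let $\mu^{(m)}$ be the law of the scan on this list with initial quota $m$. We show that eviction maps $\mu^{(h)}$ to $\mu^{(h-1)}$.

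Write $E_m=e_m(u_{i+1},\dots,u_n)$. The denominator of (4) is $E_m+u_iE_{m-1}$. Hence, for $1\le m\le n-i+1$, the difference $q_i(m)-q_i(m-1)$ has the sign of $E_{m-1}^2-E_{m-2}E_m$. This is nonnegative by Newton's inequalities.

Run two scans, with quotas $h$ and $h-1$, using the same independent uniform variables $\omega_i\in[0,1]$. A scan with remaining quota $m$ selects $i$ if $\omega_i<q_i(m)$. At their first disagreement, the first scan selects an object and the second does not. Their quotas are then equal, and they agree afterwards. A disagreement must occur, because the output sizes differ.

Condition on the first output being $\{i_1<\dots<i_h\}$. The variables $\omega_{i_l}$ are then independent and uniform on $[0,q_{i_l}(h-l+1))$. The object omitted by the second scan therefore has exactly the law prescribed by the eviction rule.

**One weight increase.** Suppose that $S\sim\mu_{\mathbf u}$ before step $o$. Let $p$ and $p'$ be the inclusion probabilities of $o$ under $\mu_{\mathbf u}$ and $\mu_{\mathbf u'}$. Under both laws, $S\setminus\{o\}$ has conditional law $\mu^{(h)}$ given $o\notin S$, and $\mu^{(h-1)}$ given $o\in S$. By the previous part, step $o$ preserves these conditional laws.

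Sets that exclude $o$ keep their weight, so $(1-p)Z(\mathbf u)=(1-p')Z(\mathbf u')$. After the step, $o$ is absent with probability $(1-p)Z(\mathbf u)/Z(\mathbf u')=1-p'$. The new state thus has law $\mu_{\mathbf u'}$, and induction gives $S'\sim\mu_{\mathbf w'}$.

**Number of insertions.** Earlier steps cannot insert $o$, so $p\le y_o$. The probability of an insertion at step $o$ is at most

$$1-\frac{Z(\mathbf u)}{Z(\mathbf u')}\le\ln\frac{Z(\mathbf u')}{Z(\mathbf u)}=\ln\Big(1+p\Big(\frac{w'_o}{w_o}-1\Big)\Big)\le y_o\Big(\frac{w'_o}{w_o}-1\Big).$$

Summing over $o$ proves both inequalities. ∎

## IV. Proof of Theorem IV.2

Fix the requests and let $J=\lceil T/M\rceil$. If the last period is incomplete, define $F_J$ using only the requests up to $T$, still divided by $M$. This does not affect any state used up to time $T$.

All variables of Algorithm 1 other than the cache state are deterministic. By Theorem IV.1, the state in period $j$ has law $\mu_{\mathbf w_j}$. Put $A\triangleq\sum_jF_j(\mathbf y_j)$. Lemma 2 and Proposition 2 give

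$$V_J\le A\le\frac1M\,\mathbb E\sum_{t=1}^TG(r_t,S_t)\le\frac{kT}M.\tag{9}$$

We have $\delta<1/4$, and the rates $\eta_j\le1$ are nonincreasing. Since $v_j\le h\le L$, the choice of $s_j$ implies

$$\max\{V_j,\,L+V_*\}\le s_j^2L\le4\big(L+\max\{V_*,V_J\}\big).\tag{10}$$

Apply Theorem IV.1 to $\mathbf w_j$ and the weights $w'_{j,o}=w_{j,o}e^{\eta_jg_{j,o}}$. Using $g_{j,o}\in[0,1]$ and $e^x-1\le x+x^2$ on $[0,1]$, we get

$$\ln\frac{Z(\mathbf w'_j)}{Z(\mathbf w_j)}\le\eta_j(1+\eta_j)v_j.\tag{11}$$

**Fractional domain guarantee.** Define

$$\Psi(\eta,\boldsymbol\Theta)\triangleq\frac1\eta\ln\Big(\frac1{|\mathcal X|}\sum_{S\in\mathcal X}e^{\eta\,\Theta(S)}\Big).$$

This is nondecreasing in $\eta$ by the power mean inequality, and $\Psi(\eta,\mathbf 0)=0$. By (11),

$$\Psi(\eta_j,\boldsymbol\Theta_j)-\Psi(\eta_j,\boldsymbol\Theta_{j-1})\le(1+\eta_j)v_j.$$

Since the rates are nonincreasing, summing gives $\Psi(\eta_J,\boldsymbol\Theta_J)\le V_J+\sum_j\eta_jv_j$. On the other hand, $\ln|\mathcal X|\le L$ implies $\Psi(\eta_J,\boldsymbol\Theta_J)\ge\Theta_J(S)-L/\eta_J$ for every $S\in\mathcal X$. By concavity of the $F_j$,

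$$\sum_jF_j(\mathbf 1_S)-A\le\Theta_J(S)-V_J\le\frac L{\eta_J}+\sum_j\eta_jv_j.\tag{12}$$

**Integral domain guarantee.** Let $S_*$ maximize $\sum_t\varphi_\varepsilon(G(r_t,S))$ over $\mathcal X$, and put

$$\Phi\triangleq\frac1M\sum_t\varphi_\varepsilon(G(r_t,S_*)),\qquad\Gamma\triangleq\frac1M\sum_tG(r_t,S_*),\qquad B\triangleq\sum_jF_j(\mathbf 1_{S_*}).$$

By (9), the regret on this sequence is at most $M(\Phi-A)$. Proposition 1 gives

$$\Phi+\delta\Gamma\le B\le\Gamma.\tag{13}$$

Since $\varphi_\varepsilon(z)\ge z/2$, comparing $S_*$ with a uniformly random state and using Lemma 1 gives $\Gamma\ge\Phi\ge khT/(2NM)\ge V_*$.

If $A\ge B$, the regret is nonpositive. Otherwise $V_J\le A\le\Gamma$, and the upper bound in (10) yields

$$\frac L{\eta_J}=Ls_J+\frac{\delta s_J^2L}8\le2\sqrt{L(L+\Gamma)}+\frac\delta2(L+\Gamma)\le3L+2\sqrt{L\Gamma}+\frac{\delta\Gamma}2.$$

The lower bound in (10) yields

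$$\sum_j\eta_jv_j\le\sum_{j:\,v_j>0}v_j\sqrt{\frac L{V_j}}\le2\sqrt{LV_J}\le2\sqrt{L\Gamma}.$$

Combining these with (12) and (13), we obtain

$$\Phi-A\le3L+4\sqrt{L\Gamma}-\frac{\delta\Gamma}2.\tag{14}$$

Since $4\sqrt{L\Gamma}\le\delta\Gamma/2+8L/\delta$ and $3\le1/\delta$, the right-hand side is at most $9L/\delta$.

We also have $\Phi-A\le7\sqrt{L\Gamma}$. For $\Gamma\ge L$ this follows from (14), and for $\Gamma<L$ it follows from $\Phi-A\le\Gamma$. As $\Gamma\le kT/M$, this proves (6).

**Update guarantee.** Let $\rho\triangleq2NT/(hT_0)\ge2$. By (9), $V_J\le\rho V_*$.

Whenever LazySwap is used after period $j$, we have $\mathbf w_{j+1}=\mathbf w'_j$. By Theorem IV.1, (11), and (10), the expected number of objects that it fetches over all periods is at most

$$2\sum_j\eta_jv_j\le\frac{16L}\delta\sum_j\frac{v_j}{\max\{V_j,V_*\}}\le\frac{16L}\delta\int_0^{\rho V_*}\frac{dv}{\max\{v,V_*\}}=\frac{16L}\delta(1+\ln\rho).$$

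Eq. (10) also gives $s_J/s_1\le2\sqrt\rho$. There are therefore at most $2+\frac12\log_2\rho\le2(1+\ln\rho)$ new draws, including the first. Each fetches at most $h$ objects, and $2h\le L/\delta$.

In total, $\mathbb E[U_T]\le(17L/\delta)\ln(e\rho)$. Since $2e<6$, this proves (7). ∎

## V. Proof of Theorem V.1

**Label cover.** An instance consists of a regular $q$-uniform hypergraph $(\mathcal V,\mathcal E)$, two alphabets $\Sigma,\Sigma'$, and maps $\pi_{E,v}:\Sigma\to\Sigma'$ for $v\in E\in\mathcal E$. A labeling $\sigma:\mathcal V\to\Sigma$ *strongly satisfies* $E$ if the values $\pi_{E,v}(\sigma(v))$, $v\in E$, are all equal. It *weakly satisfies* $E$ if at least two of them are equal.

We use the following result [6, Proposition 3.2]. For all fixed $q\ge2$ and $\theta>0$, there is a constant alphabet size $|\Sigma'|$ for which it is NP-hard to distinguish between these cases:

- YES: some labeling strongly satisfies every edge.
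- NO: no labeling weakly satisfies more than a fraction $\theta$ of the edges.

We may assume that $\xi\le1$ is rational. Choose

$$q=\lceil8k^3/\xi\rceil,\quad D=\lceil8kq/\xi\rceil,\quad\theta=\frac{\xi}{8kD^2},\quad h=|\mathcal V|,\quad W=\lceil8kh/\xi\rceil.$$

**Construction.** The catalog contains $\mathcal V\times\Sigma$ and some private objects. Consider each $b\in\{\lfloor\gamma\rfloor,\lceil\gamma\rceil\}$, each edge $E$, and each map $\chi$ from $\Sigma'$ to the $b$-subsets of $E$. For this triple, create $W$ requests of *type* $b$, and let

$$I=\{(v,x):v\in E,\ x\in\Sigma,\ v\in\chi(\pi_{E,v}(x))\}.$$

Each of these requests has $k$ private objects of its own, $k-b$ at dissimilarity $0$ and $b$ at dissimilarity $1$. The objects in $I$ are at dissimilarity $1$, and all remaining objects are at dissimilarity $2$. There is a constant number of maps $\chi$ per edge, so the construction has polynomial size.

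Suppose that $S$ contains no private object of $r$. Including retrieval costs, exactly $k-b+|S\cap I|$ objects then cost $1$, at least $b$ cost $2$, and the rest cost at least $2$. Hence

$$G(r,S)=\min\{b,|S\cap I|\}.\tag{15}$$

For a Euclidean realization, place the objects at the standard basis vectors of $\mathbb R^N$, and place $r$ at the point with coordinates $-c_d(r,o)/2$. The squared distances are $c_d(r,o)+\|r\|^2+1$. A shift common to all objects does not change the gain.

**YES case.** Cache $\{(v,\sigma(v)):v\in\mathcal V\}$ for a labeling $\sigma$ that strongly satisfies every edge. The labels on an edge project to a single symbol $c$, so $|S\cap I|=|\chi(c)|=b$. Every request of type $b$ has gain $b$.

**NO case.** We claim that every $S\in\mathcal X$ has average gain at most $\varphi(b)+\xi/2$ over the requests of type $b$.

Put $\Lambda_v=\{x:(v,x)\in S\}$ and $m_E=\sum_{v\in E}|\Lambda_v|$. By regularity, the mean of $m_E$ over the edges is at most $q$. Call $E$ *bad* if $m_E>D$, or if the sets $\pi_{E,v}(\Lambda_v)$, $v\in E$, are not pairwise disjoint.

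By Markov's inequality, at most a fraction $q/D$ of the edges have $m_E>D$. Now label each vertex independently and uniformly from $\Lambda_v$, or arbitrarily if $\Lambda_v$ is empty. Each bad edge with $m_E\le D$ is weakly satisfied with probability at least $1/D^2$. Such edges therefore form a fraction at most $\theta D^2$.

Fix an edge $E$ that is not bad, and draw $\chi$ uniformly. Let $n_c$ count the pairs $(v,x)\in S$ with $v\in E$ and $\pi_{E,v}(x)=c$. For each $c$, these pairs share a single vertex. Consequently,

$$|S\cap I|=\sum_cn_cY_c,\qquad\sum_cn_c=m_E,$$

where the $Y_c$ are independent Bernoulli variables with mean $b/q$.

Take independent copies $Y_{c,1},\dots,Y_{c,n_c}$ of each $Y_c$, and independent uniform indices $i_c\in\{1,\dots,n_c\}$. The sum $\sum_cn_cY_{c,i_c}$ has the law of $|S\cap I|$. Its conditional mean given the copies is $\sum_{c,i}Y_{c,i}\sim\mathrm{Bin}(m_E,b/q)$.

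Apply Jensen's inequality, and then the total variation bound $d_{\mathrm{TV}}(\mathrm{Bin}(m,p),\mathrm{Poi}(mp))\le mp^2$ [21]. This gives

$$\mathbb E_\chi\min\{b,|S\cap I|\}\le\mathbb E\min\{b,\mathrm{Poi}(m_Eb/q)\}+\frac{m_Eb^3}{q^2}.$$

The right-hand side is nonnegative, nondecreasing, and concave in $m_E$, since the derivative of $s\mapsto\mathbb E\min\{b,\mathrm{Poi}(s)\}$ is $\mathbb P(\mathrm{Poi}(s)\le b-1)$. Its average over all edges is thus at most $\varphi(b)+k^3/q$.

At most a fraction $h/W$ of the requests of type $b$ have a private object in $S$, and (15) applies to the others. Every gain is at most $k$. The average gain is therefore at most

$$\varphi(b)+\frac{k^3}q+k\Big(\frac qD+\theta D^2+\frac hW\Big)\le\varphi(b)+\frac\xi2.$$

**Using the policy.** Suppose that a policy as in the statement exists. Choose a polynomially large $T$ such that $\gamma T$ is an integer and the policy's additive loss is at most $\xi T/4$. Fix types $b_t\in\{\lfloor\gamma\rfloor,\lceil\gamma\rceil\}$ with $\sum_tb_t=\gamma T$. Since $\varphi$ is linear between consecutive integers, $\sum_t\varphi(b_t)=T\varphi(\gamma)$. Draw each $r_t$ independently and uniformly among the requests of type $b_t$.

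In the YES case, a static cache gains $\gamma T$ on every such sequence. The policy's expected average gain is then at least $\varphi(\gamma)+3\xi/4$. In the NO case, $r_t$ is independent of $S_t$, so the expected average gain is at most $\varphi(\gamma)+\xi/2$.

Average gains lie in $[0,k]$. Hence $O(k^2/\xi^2)$ independent runs distinguish the two cases with probability at least $2/3$, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## VI. Proof of Theorem V.2

Place the objects at the standard basis vectors of $\mathbb R^N$. For $|I|\ge k$, the request $r_I=\frac12\mathbf 1_I$ has squared distance $|I|/4+\mathbb 1_{\{o\notin I\}}$ from object $o$. Hence $G(r_I,S)=\min\{k,|S\cap I|\}$.

**Request process.** We repeat the standard halving construction for experts on geometrically growing time scales. Arrange $hk2^n\le N$ objects in $h$ complete binary trees of depth $n$, with $k$ objects at each leaf. Set

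$$P=\Big\lfloor\log_2\frac TQ\Big\rfloor,\qquad\ell_1=\Big\lceil\frac{4(R+khT_0/N)}{nh}\Big\rceil,\qquad\ell_p=2^{p-1}\ell_1.$$

In phase $p=1,\dots,P$, choose an independent, uniformly random root-to-leaf path in each tree. The phase has stages $i=1,\dots,n$. In stage $i$, go through the trees in order. For each tree, issue $\ell_p$ copies of $r_I$, where $I$ is the set of objects below the depth-$i$ node of its path.

Phase $p$ has $nh\ell_p$ requests. Since $nh\ell_1\le Q$, all phases fit within $T$ slots, and we fill any remaining slots arbitrarily. A static cache with one object from each of the leaves chosen in phase $p$ gains $nh\ell_p$ during that phase.

**Gain of the policy.** Let $u_p$ be the expected number of fetches in phase $p$. For a slot $t$ of this phase, call $(o,t)$ an *entry* if $o\in S_t$ and either $t$ is the first slot of the phase or $o\notin S_{t-1}$. The expected number of entries is at most $h+u_p$.

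The gain during the phase is at most the sum, over entries $(o,t)$, of the number of requests $r_I$ with $o\in I$ from slot $t$ to the end of the phase. Suppose that $t$ lies in stage $i$. Whether $(o,t)$ is an entry does not depend on the branching choices below depth $i$. Given that it is an entry, $o$ therefore belongs to the requested subtree in stage $i'\ge i$ with probability at most $2^{-(i'-i)}$.

Each entry thus contributes at most $2\ell_p$ in expectation, and the expected gain in phase $p$ is at most $2\ell_p(h+u_p)$.

**Applying the regret bound.** Stop the sequence after phase $p$. If it is shorter than $T_0$, extend it to length $T_0$ with requests $r_I$ for independent uniform $k$-subsets $I$. This does not affect the policy's earlier decisions, and it adds at most $khT_0/N$ to its expected gain.

The resulting horizon lies in $[T_0,T]$. Averaging the regret guarantee over the random sequence gives

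$$\sum_{p'\le p}2\ell_{p'}(h+u_{p'})\ge\frac{nh\ell_p}2-R-\frac{khT_0}N\ge\frac{nh\ell_p}4.$$

Divide by $\ell_p$ and sum over $p\le P$. Since $\sum_{p\ge p'}\ell_{p'}/\ell_p\le2$, we obtain

$$4\sum_{p=1}^P(h+u_p)\ge\frac{Pnh}4.$$

Thus $\sum_pu_p\ge Ph(n/16-1)$. This bound holds on average over the request sequences, so it holds for at least one of them. ∎
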